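# Existence Conditions for Risk-Sensitive Planning: Undecidability and Π¹₁-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-sensitive planner with an infinite horizon compares policies by the limits of their finite-horizon expected utilities. Liu and Koenig gave sufficient conditions for these limits to exist, as finite or infinite numbers. We show that, for some simple utility functions, such conditions cannot be sharpened to a usable characterization. For $U(w)=2^w-2^{-w}$, deciding whether the limits exist for all policies is $\Pi^1_1$-complete. This holds for finite, fully observable Markov decision process models with rational probabilities, fixed states and fixed integer rewards, in which every policy reaches a goal state at a geometric rate. Hence no arithmetical condition is both necessary and sufficient. In one such model, the limits exist for all stationary policies and all computable policies, but not for all policies. The lower bound holds for every odd utility function whose increments grow at least exponentially. For the concave utility function $U(w)=w-2^{-w}$ and models that need not have a goal state, we show that existence is undecidable.

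## 1 Introduction

Planning with a non-linear utility function makes sense only if the policies being compared have expected utilities. Over an infinite horizon they may have none, because the expected utility of the reward collected so far can oscillate forever. Liu and Koenig [6] therefore proposed conditions that exclude oscillation in finite Markov decision process models (MDPs). Their conditions are sufficient only. For MDPs with rewards of both signs, most of their theorems also cover only stationary policies.

This leaves two questions about how far their approach can go. Can the conditions be weakened until they are necessary as well? And is there a simple class of policies that it suffices to check?

We answer both questions in the negative for $U(w)=2^w-2^{-w}$, one of the simplest members of their class of exponentially bounded utility functions. The definition of existence quantifies over all policies, and we prove that this quantifier cannot be replaced by any number of quantifiers over integers. We also prove undecidability for a standard risk-averse utility function.

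## 2 Markov Decision Process Models and Values

An MDP has finitely many states, finitely many actions in each state, transition probabilities $P(s'|s,a)$ and rewards $r(s,a,s')$. All probabilities in this paper are rational and all rewards are integers. Policies may randomize and depend on the history. A policy is *Markovian* if it depends only on the current state and time, and *stationary* if it depends only on the current state.

A utility function $U$ is non-decreasing. With $w_T$ denoting the total reward of the first $T$ steps, let
$$v^\pi_{U,T}(s)=E^{s,\pi}[U(w_T)],\qquad v^\pi_U(s)=\lim_{T\to\infty}v^\pi_{U,T}(s),\qquad v^*_U(s)=\sup_\pi v^\pi_U(s).$$
As in [6], the value $v^\pi_U(s)$ *exists* if the limit exists in $[-\infty,+\infty]$. The optimal value $v_U^*(s)$ exists if every policy has a value at $s$.

## 3 Existence Conditions

For a fixed $U$, the *existence problem* asks whether $v^\pi_U(s)$ exists for all policies and all states of a given MDP.

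A condition on MDPs is *arithmetical* if it can be written with a decidable predicate and finitely many quantifiers over integers. This includes every condition that an algorithm can check. It also includes statements about the boundedness or convergence of computable sequences, such as optimal finite-horizon values for a computable $U$. A condition is $\Pi^1_1$ if it has one additional leading universal quantifier over functions $\mathbb N\to\mathbb N$, and $\Sigma^1_1$ if that quantifier is existential. A $\Pi^1_1$-hard set is not $\Sigma^1_1$, and thus not arithmetical. Objects that are both $\Pi^1_1$ and $\Sigma^1_1$ are *hyperarithmetical*. They include all computable objects, and anything computable from a hyperarithmetical object is hyperarithmetical.

A tree is a prefix-closed set of finite sequences of natural numbers. We use two theorems of Kleene [12, Chapter 16].

- There is a uniformly decidable sequence of trees $\mathcal T_0,\mathcal T_1,\dots$ such that $\{e:\mathcal T_e\text{ has no infinite branch}\}$ is $\Pi^1_1$-complete.
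- Some decidable tree has an infinite branch but no hyperarithmetical one. We take it to be $\mathcal T_0$.

When a policy is used as an oracle, it is presented by rational approximations of its action probabilities.

## 4 Existing Results

### 4.1 Sufficient Conditions

If all rewards have the same sign, then the values exist by monotonicity. For rewards of both signs, the classical condition for linear utility functions is the following. We keep the numbering of [6].

**C5:** For every policy and initial state, the expected sum of the positive rewards or the expected sum of the negative rewards is finite.

Liu and Koenig [6] prove that C5 gives values to all stationary policies if $U$ is linearly bounded. They prove similar theorems under stronger conditions for exponential and exponentially bounded $U$. They conjecture that several of these theorems extend to all policies. Those conjectures concern particular sufficient conditions, and we do not address them. Su, Grand-Clément and Petrik [13] treat concave exponential utility functions in transient MDPs with rewards of both signs. They define values by a limit inferior.

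Both $2^w-2^{-w}$ and $w-2^{-w}$ belong to the one-switch families of Bell [2]. Planning with utility functions of the second kind is studied in [7].

### 4.2 Lower Bounds

Undecidability is known for partially observable MDPs [8]. High undecidability is known for MDPs with nested branching-time objectives [3]. For a single reward function and a single objective, Piribauer and Baier [11] show that many threshold problems are at least as hard as the Positivity problem for linear recurrences. They remark that they know of no natural undecidable problem in that setting. We know of no earlier lower bound for the existence problem.

The closest technique is due to Balaji et al. [1], who simulate counter programs by value iteration to prove EXPTIME-completeness for a given finite horizon. From them we take the idea of removing subtraction by adding a common offset to all variables. Our simulation must also keep this offset small forever. We further borrow the representation of signed numbers by pairs of states [11] and the fractional encoding of machine storage from piecewise linear dynamics [5]. Rational rotations of infinite order appear in lower bounds for linear recurrences [10], and the passage from trees to events that recur infinitely often follows Harel [4].

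## 5 New Results: Overview

Our main theorem uses one condition on the MDP and one on the utility function.

**C19:** There is an absorbing goal state with reward zero. For all $t$, every policy reaches it from every state within $t+1$ steps with probability at least $1-2^{-t}$.

**C20:** $U(-n)=-U(n)$ for all integers $n$, and there is $\gamma>1$ such that $U(n+1)-U(n)\ge\gamma^n$ for all sufficiently large integers $n$.

C19 implies C5. The functions $2^w-2^{-w}$ and $\sinh w$ satisfy C20.

**Theorem 1.** *Assume that C20 holds. There is a computable sequence of MDPs $\mathcal M_e$ that satisfy C19 and differ only in their transition probabilities. Their values exist at all states other than one state $s^0$, where the following holds.*

**a.** *If $\mathcal T_e$ has no infinite branch, then $v^\pi_U(s^0)=-\infty$ for all $\pi$.*

**b.** *If $\mathcal T_e$ has an infinite branch, then some deterministic Markovian policy satisfies $\liminf_T v^\pi_{U,T}(s^0)=-\infty$ and $\limsup_T v^\pi_{U,T}(s^0)=+\infty$.*

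**c.** *If $v^\pi_{U,T}(s^0)$ does not tend to $-\infty$, then an infinite branch of $\mathcal T_e$ is computable from $\pi$. If, in addition, $\pi$ is stationary, then $\mathcal T_e$ has a computable infinite branch.*

*Thus the existence problem is $\Pi^1_1$-hard. It is $\Pi^1_1$-complete if $U$ is computable on the integers.*

**Corollary 2.** *Assume that C20 holds, and consider only MDPs that satisfy C19.*

**a.** *No $\Sigma^1_1$ condition, and hence no arithmetical condition, is necessary and sufficient for the values to exist.*

**b.** *There is an MDP in which all stationary policies and all hyperarithmetical policies have values at all states, but some deterministic Markovian policy does not.*

**c.** *For a given state $s$, it is $\Pi^1_1$-hard to decide whether $v^*_U(s)$ exists and is finite. It is also $\Pi^1_1$-hard to decide whether $\sup_\pi\limsup_T v^\pi_{U,T}(s)$ is finite.*

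Utility functions that satisfy C20 are not concave. The next theorem shows that risk aversion does not restore decidability.

**Theorem 3.** *For $U(w)=w-2^{-w}$, the existence problem is undecidable, even for MDPs that satisfy C5 and have fixed states, actions and rewards.*

Section 6 makes backward induction simulate a machine. This is the main ingredient of Theorem 3, but Theorem 1 needs more. The simulation runs backward from the horizon, so a policy that carries it out for one horizon makes mistakes for the others. Moreover, the policy has to commit to an infinite branch, and the MDP has to compare that commitment with infinitely many nodes of a tree.

In Section 7, the commitment is a sequence of signs chosen in one state. For each node of the tree, the machine sends a signal that can produce a gain at only one horizon, and only if the signs agree with that node. While a signal is under way, the machine shrinks its own variables. This makes the mistakes caused by earlier horizons negligible.

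## 6 Computing with Finite-Horizon Values

We first consider MDPs without rewards but with a terminal payoff $f$ on the states. For a number $N>0$, define the scaled optimal payoffs and the *gaps* of the actions by
$$X_0=f,\qquad X_{t+1}(s)=\max_a N\sum_{s'}P(s'|s,a)X_t(s'),$$
$$\Gamma_t(s,a)=X_{t+1}(s)-N\sum_{s'}P(s'|s,a)X_t(s')\ \ge 0.$$
Telescoping the numbers $N^\tau E[X_{T+1-\tau}(s_\tau)]$ gives, for every policy,
$$N^{T+1}E[f(s_{T+1})]=X_{T+1}(s_0)-\sum_{\tau=0}^{T}N^\tau E[\Gamma_{T-\tau}(s_\tau,a_\tau)].\tag{1}$$
This uses only that the next state has distribution $P(\cdot|s_\tau,a_\tau)$ given the past. It therefore remains true if the policy also observes auxiliary coin flips.

### 6.1 Loop Machines

A *loop machine* has finitely many control states, finitely many counters $n_i\in\mathbb N$, a *scale* $u>0$ and two registers $g,y\in\mathbb Q^4$. It comes with a rational $4\times4$ matrix $M$ and a rational *rate* $\rho_i>0$ for each counter. Each control state is either ordinary or belongs to one counter.

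An ordinary state has a single instruction, of one of two kinds.

- A *move* increments some counters, possibly none, and leads to an ordinary state.
- An *entry* for counter $i$ changes no counter and leads to a state that belongs to $i$.

A state that belongs to counter $i$ has two instructions.

- Its *tick* is executed if $n_i>0$. It decrements $n_i$, may increment other counters, multiplies $u$ by $\rho_i$ and leads to a state that belongs to $i$.
- Its *exit* is executed if $n_i=0$. It changes no counter and leads to an ordinary state.

Every instruction $j$ also performs the updates
$$g\leftarrow B_j(g),\qquad y\leftarrow My+uC_jg,$$
with the old values on the right. Here $B_j$ is a rational affine map and $C_j$ is a rational matrix. By default, $B_j$ is the identity and $C_j=0$. One move that leads back to its own state may be designated as *halt*.

The run on input $e$ starts in a fixed ordinary state with $n_1=e$, all other counters zero, $u=1$ and $g=y=0$. We write $j_t$ for the instruction executed at time $t$. The run is *bounded* if all coordinates of $g$ stay in $[-1,1]$.

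Counters of rate 1 support the usual test-and-decrement operation. The machine enters a state that belongs to the counter, and an immediate exit reports zero. Otherwise, the first tick leads to a second state, whose ticks transfer the remaining units to a spare counter. Another loop transfers them back. Loop machines can therefore simulate counter machines, and thus perform any computation [9], without changing $u$ or $g$.

### 6.2 Simulating Loop Machines

Let $N$ be a positive integer that is at least as large as all rates. We encode a configuration as a vector $x$ with the following coordinates:

- for each control state $q$, a coordinate $o_q$ that is $u$ if $q$ is the current state and $0$ otherwise;
- for each counter, $d_i=u2^{-n_i}$;
- for each counter, $p_i=u(\rho_i/N)^{n_i}$, except that $p_i=u$ while the current state belongs to $i$;
- the coordinates of $h=ug$ and of $y$.

We regard $u=\sum_q o_q$ as a linear form in $x$. In a bounded run, all coordinates other than those of $y$ lie in $[-u,u]$.

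Let $\Phi$ be any finite set of rational linear forms in $x$ that contains the zero form, every coordinate and the negative of every coordinate. Lemma 4 turns these forms into the states of an MDP, whose scaled optimal payoffs reproduce the run up to a common offset $m_t$. Detecting that a counter has reached zero increases the offset. The coordinates $p_i$ allow the machine to subtract this increase in advance.

**Lemma 4.** *For every loop machine and every such $\Phi$, there are integers $N\ge\kappa\ge2$ and an MDP with state set $\Phi$ whose actions are the instructions, with the following property. For every bounded run $x_0,x_1,\dots$ and the payoff $f(\varphi)=\varphi(x_0)$, there are numbers $m_t$ such that*

**a.** *$X_t(\varphi)=\varphi(x_t)+m_t$ for all $\varphi\in\Phi$;*

**b.** *$\Gamma_t(\varphi,j_t)=0$, and $\Gamma_t(\varphi,j)\le9\kappa u_t$ for all $j$. If $j$ is not an instruction of the current control state, then $\Gamma_t(\varphi,j)\ge\kappa u_t$;*

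**c.** *$-u_t\le m_t\le0$ if halt is not executed before time $t$, and $m_{t+1}=Nm_t-u_t$ if $j_t$ is halt.*

*Proof.* When instruction $j$ is executed, it acts on $x$ as a linear map $G_j$. To define it, let $\rho=\rho_i$ if $j$ is a tick of counter $i$, and $\rho=1$ otherwise.

- The coordinate $o_q$ of the next control state becomes $\rho u$, and the other $o_q$ become $0$.
- Each $d_l$ is multiplied by $\rho$. It is further multiplied by $1/2$ if $n_l$ is incremented, and by $2$ if $n_l$ is decremented.
- Each $p_l$ is multiplied by $\rho$, and further by $\rho_l/N$ if $n_l$ is incremented. An entry for counter $i$ instead sets $p_i$ to $u$.
- The vector $h$ becomes $\rho uB_j(h/u)$, which is linear in $(u,h)$. The vector $y$ becomes $My+C_jh$.

The entries of $G_j$ are bounded independently of $N$, and $(G_j-G_{j'})x$ does not depend on $y$. We can therefore choose an integer $\kappa\ge2$, independent of $N$, such that
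$$|\varphi(G_jx)-\varphi(G_{j'}x)|\le\kappa u\tag{2}$$
for all $\varphi\in\Phi$, all $j,j'$ and all configurations of bounded runs.

For an instruction $j$ of control state $q$, define the linear form
$$\ell_j=4\kappa(o_q-u)+\begin{cases}-(\kappa/N)p_i&\text{for an entry for counter }i,\\ \kappa u+4\kappa(d_i-u)&\text{for an exit of counter }i,\\ -u&\text{for halt},\\ 0&\text{otherwise.}\end{cases}$$
We compare these forms at $x=x_t$. All of them are at least $-7\kappa u$, and $|\ell_{j_t}|\le\kappa u$. An instruction of another control state has $\ell_j\le-3\kappa u$. If $j_t$ is a tick, then $\ell_{j_t}=0$ and $d_i\le u/2$, so the competing exit has $\ell_j\le-\kappa u$. If $j_t$ is an exit, then $\ell_{j_t}=\kappa u$, and the competing tick has $\ell_j=0$. In all cases,
$$\ell_j(x_t)\le\ell_{j_t}(x_t)-\kappa u_t\qquad\text{for }j\ne j_t.\tag{3}$$

Now expand $\varphi\circ G_j+\ell_j=\sum_l\beta_lx^{(l)}$ in the coordinates $x^{(l)}$. The sums $\sum_l|\beta_l|$ are bounded independently of $N$. Fix $N$ at least as large as this bound, $\kappa$ and all rates. In state $\varphi$, action $j$ leads to state $\operatorname{sign}(\beta_l)x^{(l)}$ with probability $|\beta_l|/N$. It leads to the zero form with the remaining probability.

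Define $m_0=0$ and $m_{t+1}=Nm_t+\ell_{j_t}(x_t)$. Part a holds for $t=0$. If it holds for $t$, then
$$N\sum_{\psi\in\Phi}P(\psi|\varphi,j)X_t(\psi)=\varphi(G_jx_t)+\ell_j(x_t)+Nm_t.$$
By (2) and (3), the maximum is attained at $j_t$, where it equals $\varphi(x_{t+1})+m_{t+1}$. This proves part a. Part b follows from (2) and the above bounds on $\ell_j$.

For part c, we claim that, until halt is executed,
$$m=\begin{cases}0&\text{in ordinary states,}\\-(\kappa/N)\,u\,(\rho_i/N)^{n_i}&\text{in states that belong to counter }i.\end{cases}$$
A move preserves the first formula, and an entry establishes the second. A tick multiplies both sides of the second formula by $N$. An exit yields $N(-\kappa u/N)+\kappa u=0$. This proves the claim, and thus $-u\le m\le0$. The statement about halt holds by the definition of $\ell_j$. ∎

## 7 Utility Functions with Exponential Growth

We now prove Theorem 1. Encode a sequence $(k_1,\dots,k_r)$ by the binary word $0^{k_1}1\cdots0^{k_r}1$, and let $W_e$ be the set of codes of the non-empty sequences in $\mathcal T_e$. An infinite binary sequence has infinitely many prefixes in $W_e$ iff it encodes an infinite branch of $\mathcal T_e$.

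We use the constants
$$\omega=\tfrac{3+4\mathrm i}{5},\qquad\delta=2^{-12},\qquad\Lambda=2^{-13},\qquad K=\sum_{\tau\ge0}(\Lambda^\tau+32^{-\tau})\in[2,3].$$
The only roots of unity in $\mathbb Q(\mathrm i)$ are $\pm1$ and $\pm\mathrm i$. The powers of $\omega$ are therefore dense in the unit circle.

### 7.1 Encoding Branches by Signs

For $\xi\in\mathbb C$ and $\sigma\in[-1,1]^{\mathbb N}$, let
$$k_\tau(\xi)=512^{-\tau}\operatorname{Re}(\omega^{-\tau}\xi),\qquad H(\xi)=\sum_{\tau\ge0}|k_\tau(\xi)|,$$
$$D(\sigma,\xi)=\sum_{\tau\ge0}\bigl(|k_\tau(\xi)|-\sigma_\tau k_\tau(\xi)\bigr).$$
Every term of $D$ is non-negative, and $D$ measures how much $\sigma$ disagrees with the signs of the $k_\tau(\xi)$. Lemma 5 assigns a point to each binary word so that one sequence $\sigma$ can agree with all words on a path, but never with two incomparable words. We call a complex number dyadic if its real and imaginary parts are dyadic rationals.

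**Lemma 5.** *From a binary word $\alpha$, one can compute a dyadic $\xi_\alpha$ with $|\xi_\alpha-\frac12|\le\frac1{400}$, a rational $\eta_\alpha\in(0,\frac1{100}]$ and $\tau_\alpha\in\mathbb N$ such that the following holds.*

**a.** *For every infinite binary sequence, there is $\sigma\in\{-1,1\}^{\mathbb N}$ with $D(\sigma,\xi_\alpha)\le\eta_\alpha$ for all of its prefixes $\alpha$.*

**b.** *Let $\sigma\in[-1,1]^{\mathbb N}$ and $D(\sigma,\xi_{\alpha'})<6\eta_{\alpha'}$. If $\alpha0$ is a prefix of $\alpha'$, then $\sigma_{\tau_\alpha}<0$. If $\alpha1$ is a prefix of $\alpha'$, then $\sigma_{\tau_\alpha}>0$.*

*Proof.* For the empty word, take $\xi=\frac12$ and $\eta=\frac1{100}$. Given $\xi_\alpha$ and $\eta_\alpha$, search for $\tau_\alpha$ and dyadic points $\xi_{\alpha0},\xi_{\alpha1}$ within distance $\eta_\alpha/8$ of $\xi_\alpha$ such that
$$k_{\tau_\alpha}(\xi_{\alpha0})<0<k_{\tau_\alpha}(\xi_{\alpha1}).$$
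The search succeeds because the zero set of $k_\tau$ is the line $\mathrm i\omega^\tau\mathbb R$, and every open disc meets one of these lines. For $b\in\{0,1\}$, let
$$\eta_{\alpha b}=\min\bigl(\eta_\alpha/2,\ |k_{\tau_\alpha}(\xi_{\alpha b})|/7\bigr).$$
Summing a geometric series shows that $|\xi_{\alpha'}-\xi_\alpha|\le\eta_\alpha/4$ whenever $\alpha$ is a prefix of $\alpha'$.

For part a, let $\xi_\infty$ be the limit of the points along the sequence. Choose signs with $D(\sigma,\xi_\infty)=0$. Since $D(\sigma,\cdot)$ is 4-Lipschitz, $D(\sigma,\xi_\alpha)\le\eta_\alpha$.

For part b, let $\alpha b$ be a prefix of $\alpha'$. Since $k_{\tau_\alpha}$ is 1-Lipschitz, $k_{\tau_\alpha}(\xi_{\alpha'})$ has the same sign as $k_{\tau_\alpha}(\xi_{\alpha b})$ and absolute value at least $6\eta_{\alpha b}\ge6\eta_{\alpha'}$. If $\sigma_{\tau_\alpha}$ were zero or of the opposite sign, then this one term would give $D(\sigma,\xi_{\alpha'})\ge6\eta_{\alpha'}$. ∎

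Since $H(\xi_\alpha)$ can be approximated to any precision, we can also compute a dyadic real $\theta_\alpha$ and an integer $n_\alpha\ge1$ with
$$3\eta_\alpha\le H(\xi_\alpha)-K\theta_\alpha\le4\eta_\alpha,\qquad16^{n_\alpha}\eta_\alpha\ge|\alpha|+6.\tag{4}$$
We have $0.49\le H(\xi_\alpha)\le1.01$, and thus $\frac18\le\theta_\alpha<1$.

### 7.2 Sending Signals

We view the registers as elements of $\mathbb C\times\mathbb R\times\mathbb R$ with norm $\max(|z|,|c'|,|c''|)$, and define
$$M(z,c',c'')=(\omega z/16,\ c',\ c''/256).$$
Neither $M$ nor $M^{-1}/256$ increases the norm.

We use a single loop machine, which never halts. On input $e$, it enumerates all binary words without repetition. For each $\alpha\in W_e$, it computes $\xi=\xi_\alpha$, $\theta=\theta_\alpha$ and $n=n_\alpha$. It then performs the following steps, which begin and end with $u=1$ and $g=y=0$.

1. It puts $n$ into three special counters with rates $1$, $\delta$ and $1/\delta$. It loads $(\xi,\theta,\theta)$ into $g$ digit by digit, using moves that replace one coordinate $g_l$ by $(g_l+b)/2$ with $b\in\{-1,0,1\}$.
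2. It empties the first special counter. Each tick multiplies $g$ by $M^{-1}/256$.
3. It empties the second special counter and, immediately afterward, the third. The entry for the second counter copies $g$ into $y$ by using $C_j=I$. Every later instruction, up to and including the last tick of the third counter, multiplies $g$ by $M$. Thus $g=y$ throughout.
4. The exit of the third counter is executed with $u=1$. It uses $B_j=0$ and $C_j=-M$, which clears both registers.

All other counters have rate 1. Both registers always have norm at most 1, so the run is bounded. Since all rates are at least $\delta$,
$$u_T\ge\delta^T,\qquad u_{T-\tau}\le\delta^{-\tau}u_T\quad\text{for }0\le\tau\le T.\tag{5}$$

The *peak* $T_\alpha$ is the time just after the last tick of the second special counter. Write $z_t$ for the complex component of $y_t$ and $c_t$ for the sum of its two real components. With $\lambda=256^{-n}$, we have $u_{T_\alpha}=\delta^n=16^{-n}\lambda$ and
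$$z_{T_\alpha+d}=\lambda16^{-d}\omega^d\xi,\qquad c_{T_\alpha+d}=\lambda\theta(1+256^{-d})\qquad\text{for }-n\le d\le n+2.\tag{6}$$
These time intervals are disjoint for different words, and $y_t=0$ outside of them.

### 7.3 Receiving Signals

Apply Lemma 4 with a set $\Phi$ that includes the two forms $\varphi_\pm=\pm\operatorname{Re}z-c-u$, in addition to the required ones. Add an initial state $\star$ and an absorbing state $\bot$, both with payoff 0. All payoffs then lie in $[-1,1]$. State $\star$ has two actions, $+1$ and $-1$. Action $\pm1$ stays in $\star$ with probability $\Lambda/N$, leads to $\varphi_\pm$ with probability $1/N$, and leads to $\bot$ otherwise.

For a policy started in $\star$, define
$$\sigma_\tau=E[a_\tau\mid s_\tau=\star],\qquad F_T=N^{T+1}E[f(s_{T+1})],$$
$$R_T=\sum_{\tau=0}^TN^\tau E\bigl[\Gamma_{T-\tau}(s_\tau,a_\tau)\mathbf 1\{s_\tau\in\Phi\}\bigr]\ \ge0.$$
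By Lemma 4,
$$X_{t+1}(\star)=\Lambda X_t(\star)+|\operatorname{Re}z_t|-c_t-u_t+m_t,$$
and $\Gamma_t(\star,a)=|\operatorname{Re}z_t|-a\operatorname{Re}z_t$. The event $s_\tau=\star$ has probability $(\Lambda/N)^\tau$ under every policy. Thus (1) becomes
$$F_T=\sum_{\tau=0}^T\Lambda^\tau(\sigma_\tau\operatorname{Re}z_{T-\tau}-c_{T-\tau})-\sum_{\tau=0}^T\Lambda^\tau(u_{T-\tau}-m_{T-\tau})-R_T.\tag{7}$$

Lemma 6 shows that $F_T$ can be positive only at the peak of a word with which the policy agrees.

**Lemma 6.** *The following holds for every policy.*

**a.** *If $T$ is not a peak, then $F_T\le-u_T$.*

**b.** *If $T=T_\alpha$ and $D(\sigma,\xi_\alpha)\ge6\eta_\alpha$, then $F_T\le-u_T$.*

**c.** *If $T=T_\alpha$ and $D(\sigma,\xi_\alpha)\le\eta_\alpha$, then $F_T\ge|\alpha|u_T-R_T$.*

*Proof.* By Lemma 4c, (5) and $\Lambda=\delta/2$, the second sum in (7) lies between $u_T$ and $4u_T$.

For part a, it suffices to show that the first sum is not positive. For $d\neq0$ in (6),
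$$c_{T_\alpha+d}-|z_{T_\alpha+d}|=\lambda16^{-d}\bigl(\theta(16^d+16^{-d})-|\xi|\bigr)\ge\lambda16^{-d}.$$
Hence only peaks can contribute positive terms. A peak $T_\alpha<T$ contributes at most $\Lambda^{T-T_\alpha}\lambda$. The time $T_\alpha+1$ contributes at most $-\Lambda^{T-T_\alpha-1}\lambda/16$, which outweighs it because $\Lambda<1/16$.

Now let $T=T_\alpha$. By (6), the term of the first sum with index $\tau\le n$ equals
$$\lambda\bigl(\sigma_\tau k_\tau(\xi)-\theta(\Lambda^\tau+32^{-\tau})\bigr).$$
Summed over all $\tau\ge0$, these expressions give $\lambda(H(\xi)-K\theta-D(\sigma,\xi))$. For $\tau>n$, the expression has absolute value at most $3\lambda32^{-\tau}$, and the actual term has absolute value at most $3\Lambda^\tau$. Each of these two tails sums to at most $\delta^n=u_T$. Therefore
$$\bigl|F_T+R_T-\lambda\bigl(H(\xi)-K\theta-D(\sigma,\xi)\bigr)\bigr|\le6u_T.$$
By (4), $\lambda\eta_\alpha\ge(|\alpha|+6)u_T$. In case b, we obtain $F_T\le-2\lambda\eta_\alpha+6u_T\le-u_T$. In case c, we obtain $F_T+R_T\ge2\lambda\eta_\alpha-6u_T\ge|\alpha|u_T$. ∎

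Lemma 7 passes from single horizons to infinitely many.

**Lemma 7.**

**a.** *If a policy satisfies $F_T>-\delta^T$ for infinitely many $T$, then an infinite branch of $\mathcal T_e$ is computable from $\sigma$. If $\sigma$ is constant, then this branch is computable.*

**b.** *If $\mathcal T_e$ has an infinite branch, then some deterministic Markovian policy satisfies $F_T\ge\delta^T$ for infinitely many $T$ and $F_T\le-\delta^T$ for infinitely many $T$.*

*Proof.* For part a, Lemma 6 and (5) give infinitely many $\alpha'\in W_e$ with $D(\sigma,\xi_{\alpha'})<6\eta_{\alpha'}$. Start at the empty word, and go from $\alpha$ to $\alpha0$ if $\sigma_{\tau_\alpha}<0$ and to $\alpha1$ if $\sigma_{\tau_\alpha}>0$. By Lemma 5b, this path passes through all of these words $\alpha'$. It is therefore infinite and encodes a branch. Every number $\sigma_{\tau_\alpha}$ on the path is non-zero, so its sign can be found from approximations. If $\sigma$ is constant, then all bits of the path are equal.

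For part b, apply Lemma 5a to the code of the branch. The policy chooses the resulting sign $\sigma_\tau$ if it is in $\star$ at time $\tau$. Let $t_0=0$. Given $t_{r-1}$, choose a prefix $\alpha_r\in W_e$ of the code whose peak $t_r$ exceeds $t_{r-1}$ and whose length satisfies
$$|\alpha_r|\ge1+9\kappa\sum_{\tau=0}^{t_{r-1}}(N/\delta)^\tau.$$
At times $t_{r-1}<\tau\le t_r$, the policy chooses instruction $j_{t_r-\tau}$ in all states of $\Phi$.

By Lemma 4b, only the times $\tau\le t_{r-1}$ contribute to $R_{t_r}$. Together with (5), this gives $R_{t_r}\le(|\alpha_r|-1)u_{t_r}$. Lemma 6c then yields $F_{t_r}\ge u_{t_r}\ge\delta^{t_r}$ for all $r\geq 1$. Infinitely many times are not peaks, and Lemma 6a gives $F_T\le-\delta^T$ at all of them. ∎

### 7.4 From Terminal Payoffs to Rewards

It remains to express $F_T$ as an expected utility. We join an MDP with non-negative rewards to a Markov chain with non-positive rewards, so that their utilities cancel except for a multiple of $F_T$.

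*Proof of Theorem 1.* Choose an integer $L\ge1$ with $\gamma^L\ge4N/\delta$. The MDP $\mathcal M_e$ has a state $s^0$, a goal state, *upper* states $(s,b)$ and *lower* states $(-,b)$. Here $s$ ranges over the states of Section 7.3 and $b\in\{0,1\}$.

- In $s^0$, a fair bit $b$ is drawn. With probability $1/2$, the next state is $(\star,b)$ and the reward is $L(1+b)$. Otherwise, the next state is $(-,b)$ and the reward is $-L(1+b)$.
- State $(s,b)$ has the actions of $s$. With probability $1/2$, action $a$ leads to the goal with reward $L(1-b)$. Otherwise, $s'$ is drawn from $P(\cdot|s,a)$, and a bit $b'$ is set to 1 with probability $(1+f(s'))/2$. The next state is then $(s',b')$, and the reward is $L(1+b'-b)$.
- State $(-,b)$ has one action. With probability $1/2$, it leads to the goal with reward $-L(1-b)$. Otherwise, it leads to $(-,b')$ for a fair bit $b'$, with reward $-L(1+b'-b)$.

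C19 holds. The input $e$ affects only $f$, and thus only the transition probabilities. From any state other than $s^0$, all reachable rewards have the same sign, so the values exist there.

Start in $s^0$. If the goal is first reached at time $t$, then the total reward stays at $Lt$ or $-Lt$ from then on. The two cases are equally likely under every policy, and their utilities cancel because $U$ is odd.

At time $t\ge1$, the process is in an upper state with probability $2^{-t}$, and its total reward is then $L(t+b)$. With the same probability it is in a lower state, with total reward $-L(t+b)$. The coin flips that decide about termination are independent of everything else. Conditioned on staying in the upper states, the first component thus follows the MDP of Section 7.3, delayed by one step, under a policy that also observes the bits. With $\Delta_t=U(Lt+L)-U(Lt)$, we obtain
$$v^\pi_{U,t}(s^0)=2^{-t}\Delta_t\left(\frac{1+E[f(s_{t-1})]}2-\frac12\right).$$
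Equivalently,
$$v^\pi_{U,T+2}(s^0)=\frac{\Delta_{T+2}\,\delta^T}{2^{T+3}N^{T+1}}\cdot\frac{F_T}{\delta^T}.$$
By C20, $\Delta_t\ge\gamma^{Lt}\ge(4N/\delta)^t$ for large $t$. The first factor therefore tends to $+\infty$.

Parts a and b now follow from Lemma 7. For part c, note that $\sigma_\tau$ is a computable polynomial in finitely many action probabilities of $\pi$, so $\sigma$ is computable from $\pi$. If $\pi$ is stationary, then $\sigma$ is constant, because the bit that accompanies $\star$ is always fair. Lemma 7a applies in both cases.

Parts a and b give $\Pi^1_1$-hardness. If $U$ is computable on the integers, then the numbers $v^\pi_{U,T}(s)$ are uniformly computable from a presentation of $\pi$. Being such a presentation and having convergent values are both arithmetical relative to the presentation. Quantifying over all presentations shows that the existence problem is $\Pi^1_1$. ∎

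*Proof of Corollary 2.* Part a follows from $\Pi^1_1$-hardness. Part b follows from Theorem 1b and Theorem 1c for the tree $\mathcal T_0$.

For part c, give $s^0$ a second action that leads to the goal with reward zero. Since $U(0)=0$, choosing the original action with probability $p$ multiplies the finite-horizon values at $s^0$ by $p$. If $\mathcal T_e$ has no infinite branch, then every policy has value $0$ or $-\infty$ at $s^0$, and the optimal value is $0$. Otherwise, some policy has no value at $s^0$ and limit superior $+\infty$. ∎

## 8 A Concave One-Switch Utility Function

For $U(w)=w-2^{-w}$, gains contribute only linearly. We therefore arrange for $E[2^{-w_T}]$ to grow linearly as well, and let a machine decide which of the two terms prevails.

*Proof of Theorem 3.* Take a loop machine with all rates equal to 1 and $g=y=0$ that simulates a universal counter machine. It executes halt forever once that machine stops. Apply Lemma 4 with the smallest permitted $\Phi$, so that $u_t=1$ and $|\varphi(x_t)|\le1$. The maximal expected payoff after $t$ steps is $V_t=N^{-t}X_t$. Lemma 4 gives three facts.

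1. If the machine does not halt, then $|V_t(\varphi)|\le2N^{-t}\le2^{1-t}$.
2. If it first executes halt at time $t_h$, then $m_t\le-N^{t-t_h-1}$ for $t>t_h$. Thus there is $\varepsilon>0$ with $V_t(\varphi)\le-\varepsilon$ for all $\varphi$ and all large $t$.
3. Let $j^\circ$ be an instruction of a control state other than the initial one. From any $\varphi$, the expected payoff one step after $j^\circ$ is $(X_1(\varphi)-\Gamma_0(\varphi,j^\circ))/N\le(1-\kappa)/N\le-1/N$.

The MDP has states $s^0$, $s^1$ and $(\varphi,b)$ for $\varphi\in\Phi$ and $b\in\{0,1\}$. Whenever a form $\varphi$ is entered, its bit is set to 1 with probability $(1-f(\varphi))/3$.

- With probability $1/2$, state $s^0$ leads to itself with reward $-1$. Otherwise, it leads to $(0,b)$ with reward $-1-b$.
- With probability $1/2$, action $j$ in $(\varphi,b)$ leads to $s^1$ with reward $b$. Otherwise, $\varphi'$ is drawn from $P(\cdot|\varphi,j)$, and the action leads to $(\varphi',b')$ with reward $-1-b'+b$.
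- State $s^1$ leads to itself with reward 2.

The time at which $s^1$ is reached has finite mean, and its distribution does not depend on the policy. Hence C5 holds, and $E[w_T]=2T+O(1)$ from every state.

We compute $E[2^{-w_T}]$ from $s^0$. The trajectory that is still in $s^0$ at time $T$ contributes 1. Consider the trajectories that first occupy a state $(\varphi,b)$ at time $r$, where $1\le r\le T$. They fall into two groups.

- Those that have not reached $s^1$ at time $T$ have total probability $2^{-T}$ and total reward $-T-b$. They contribute $\frac43-\frac13f_{r,T}$, where $f_{r,T}$ is their conditional expected payoff at time $T$.
- Those that reach $s^1$ at a time $t$ with $r<t\le T$ have probability $2^{-t}$ and total reward $-(t-1)+2(T-t)$. Summed over $t$, they contribute $\frac23(1-4^{-(T-r)})$.

Summing over $r$ and subtracting from $E[w_T]$ gives
$$v^\pi_{U,T}(s^0)=\frac13\sum_{r=1}^Tf_{r,T}+O(1).\tag{8}$$
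From any other state, there is no sum over $r$, and the same calculation shows that $E[2^{-w_T}]$ is bounded. All values at those states are thus $+\infty$.

Suppose that the machine halts. Since $f_{r,T}\le V_{T-r}(0)$, fact 2 and (8) show that every policy has value $-\infty$ at $s^0$. The values therefore exist.

Suppose that the machine does not halt. Consider the policy that chooses $j^\circ$ at the times $t=2^k$ and $j_{2^{k+1}-1-t}$ at the times $2^k<t<2^{k+1}$. For $T=2^k+1$, fact 3 gives $f_{r,T}\le-1/N$ for all $r<T$. So (8) tends to $-\infty$ along these horizons. For $T=2^{k+1}$, the policy is optimal for the terminal payoff from time $2^k+1$ on. Fact 1 then gives
$$\sum_{r=1}^Tf_{r,T}\ \ge\ -2^k\cdot2^{2-2^k}-\sum_{t\ge0}2^{1-t}\ \ge\ -6.$$
So (8) is bounded from below along these horizons, and the policy has no value.

Thus the values exist iff the machine halts on its input. The input affects only the transition probabilities. ∎

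## 9 Conclusions

We have shown that exact existence conditions cannot be decidable for $w-2^{-w}$ and cannot even be arithmetical for $2^w-2^{-w}$. Table 1 summarizes the results. Its first row shows that Theorem 1 fails for utility functions of subexponential growth. It holds by dominated convergence, since $|w_T|$ is at most a constant times the time needed to reach the goal.

Table 1: The Existence Problem for MDPs with Rewards of Both Signs

| Utility Function | Condition on the MDP | Existence of the Values |
|---|---|---|
| $\lvert U(w)\rvert\le e^{o(\lvert w\rvert)}$ | C19 | always holds |
| $w-2^{-w}$ | C5 | undecidable |
| computable and satisfying C20 | C19 | $\Pi^1_1$-complete |

Corollary 2c shows that replacing the limit by a limit superior does not remove the high undecidability. A limit inferior does. The policies form a compact space on which each $v^\pi_{U,T}(s)$ is continuous. Hence $\sup_\pi\liminf_Tv^\pi_{U,T}(s)>c$ iff there are a rational $c'>c$ and a $T_0$ such that, for every $T_1$, some policy achieves at least $c'$ at all horizons from $T_0$ to $T_1$. For computable $U$ and rational $c$, this condition is arithmetical.

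We have not determined the exact degree of unsolvability for $w-2^{-w}$. We also do not know whether any fixed concave utility function makes the existence problem $\Pi^1_1$-complete.

## References

[1] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi. On the complexity of value iteration. In *Proceedings of ICALP*, 2019. arXiv:1807.04920.

[2] D. E. Bell. One-switch utility functions and a measure of risk. *Management Science*, 34(12):1416–1424, 1988.

[3] T. Brázdil, V. Brožek, V. Forejt, and A. Kučera. Stochastic games with branching-time winning objectives. In *Proceedings of LICS*, 2006.

[4] D. Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *Journal of the ACM*, 33(1):224–248, 1986.

[5] P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132:113–128, 1994.

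[6] Y. Liu and S. Koenig. Existence and finiteness conditions for risk-sensitive planning: Results and conjectures. In *Proceedings of UAI*, 2005. arXiv:1207.1391.

[7] Y. Liu and S. Koenig. Risk-sensitive planning with one-switch utility functions: Value iteration. In *Proceedings of AAAI*, 2005.

[8] O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147:5–34, 2003.

[9] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[10] J. Ouaknine and J. Worrell. Positivity problems for low-order linear recurrence sequences. In *Proceedings of SODA*, 2014.

[11] J. Piribauer and C. Baier. Positivity-hardness results on Markov decision processes. *TheoretiCS*, 3, Article 9, 2024. arXiv:2302.13675.

[12] H. Rogers, Jr. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

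[13] X. Su, J. Grand-Clément, and M. Petrik. Risk-averse total-reward MDPs with ERM and EVaR. arXiv:2408.17286, 2024.
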